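# The Joint Effect of a Mixture in Sparse Additive and Interaction Regression: Minimax Rates and the Cost of Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies of chemical mixtures often select the important exposures and then report their joint effect. We study the joint-effect curve, the mean response when all exposures are set at a common quantile, in a bounded nonparametric regression with $s$ active exposures among $p$ and interactions of any fixed order. The main results assume independent uniform exposures, Sobolev smoothness, $p$ polynomial in the sample size, and explicit upper bounds on $s$. We find the minimax risk up to constants. For every $D\le s$, we also find the optimal risk among procedures that first screen the exposures in groups of size of order $D$ with Bonferroni error control. This risk is attained in time $p^{O(D)}$, and it can exceed the minimax risk by a power of the sample size. For main-effect models in the sparsity range where this gap opens, the bipartite planted clique conjecture implies that no polynomial-time estimator improves on the rate for $D=1$ by more than a logarithmic factor. The minimax upper bound extends to correlated fixed designs under sparse eigenvalue and approximation conditions. In the Gaussian sequence version of the model, the multivariate Dirichlet–Laplace posterior mean is limited to a slower rate when interactions are present or $s$ diverges.

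**Keywords:** Additive nonparametric regression; Continuous shrinkage prior; Environmental mixtures; Interactions; Minimax rate; Statistical–computational trade-off.

## 1 Introduction

People are exposed to many chemicals at once, and a central question in environmental epidemiology is how health responds when the whole mixture increases. Wei et al. (2020) study pesticide use among farmers. They place each exposure on its quantile scale, decompose the response into smooth main effects and interactions, and shrink each block of basis coefficients with a multivariate Dirichlet–Laplace (DL) prior. Their aim is to find the significant exposures and estimate the joint effect. Their theory, for main effects, covers prediction at the sampled exposure profiles, and selection when every active effect is large.

A standard summary of the joint effect is the mean response when every exposure is at its $q$th quantile, as a function of $q$ (Bobb et al., 2018; Keil et al., 2020). Accurate prediction does not ensure an optimal estimate of this curve. For independent exposures, the errors in different components add in squares at a typical profile, whereas they can add linearly along the curve. Many effects that are individually undetectable may therefore have a substantial sum.

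Minimax prediction in sparse additive and interaction models is treated by Raskutti et al. (2012), Yang and Tokdar (2015), and Bhattacharya et al. (2024). Kotekal and Gao (2023) treat signal detection. Cai and Low (2004) and Collier et al. (2017) estimate the sum of a sparse sequence of scalars. The closest work is Collier and Dalalyan (2019), who estimate the sum of $p$ Gaussian mean vectors in $\mathbb R^m$ when $s$ are nonzero. Up to logarithms, they obtain risk $sm+s^2$ by a subset search and $sm+s^2\sqrt m$ by group thresholding. They leave open whether a fast method can avoid the loss. For main effects, their bounds suggest the two endpoints of our upper bound. They do not cover intermediate search sizes, regression designs, or interactions, where the active terms share exposures.

Several of our tools have antecedents. Accepting smallest significant subsets comes from Collier and Dalalyan (2019), and scanning rectangles is standard in submatrix detection (Butucea and Ingster, 2013). Coordinate degree as a measure of complexity is developed by Hopkins (2018) and Kunisky (2025). Ding et al. (2024) obtain a trade-off between running time and signal strength in sparse principal components. Xie and Huang (2026) study computational barriers for testing a scalar functional in sparse linear regression.

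In this study, we determine how the attainable accuracy of the joint-effect curve depends on the number of exposures examined together. Under the assumptions of Section 4, the upper and lower bounds agree up to constants, for every search size and every fixed interaction order. The largest search size gives the unrestricted minimax rate. We then give upper bounds for correlated designs, a hardness reduction for main-effect models, and a lower bound for shrinkage priors in the sequence model.

## 2 Model Description and Classes of Estimators

### 2.1 Main and interaction effects model

We observe $Y_i=f(X_{i1},\dots,X_{ip})+\sigma\varepsilon_i$ for $i=1,\dots,n$. The exposures lie in $[0,1]$, the errors are independent $\mathrm N(0,1)$ variables independent of the exposures, and $\sigma\in(0,1]$ is unknown. We write $Y$ for the response vector and $X_T$ for the exposure columns indexed by $T$. The regression function is

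$$f(x)=\mu+\sum_{e\subset\{1,\dots,p\},\ 1\le|e|\le d}f_e(x_e).$$

The cases $d=1$ and $d=2$ are the two models of Wei et al. (2020). For $r\in\{1,2,\dots\}^k$, let $\phi_r(x)=\prod_{i=1}^k\sqrt2\cos(\pi r_ix_i)$. We assume

$$f_e=\sum_r\beta_{e,r}\phi_r,\qquad \sum_r|r|^{2\kappa}\beta_{e,r}^2\le1,\tag{1}$$

with $\kappa>d/2$. Each component is then continuous and integrates to zero in each argument, which is their identifiability constraint.

Let $\mathcal F$ consist of such functions with $\sup|f|\le1$ for which there is a set $S$ of $s$ exposures with $f_e=0$ unless $e\subset S$.

### 2.2 The joint-effect curve

Our target and the maximal risk of an estimator are

$$J(q)=f(q,\dots,q)-\mu,\qquad \mathcal R(\hat J)=\sup_{f\in\mathcal F,\ \sigma\le1}\mathrm E\int_0^1\{\hat J(q)-J(q)\}^2\,dq.$$

### 2.3 Screening

Let $1\le D\le s$ be an integer. Let $\mathrm P_0$ be the law of the data when $f=0$, $\sigma=1$, and the exposures are independent and uniform.

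An estimator is **$D$-screened** if there are tests $\psi_T(Y,X_T)\in\{0,1\}$, for $|T|\le dD$, such that

$$\sum_T\mathrm P_0(\psi_T=1)\le1/4$$

and $\hat J=0$ whenever no test rejects. The tests are arbitrary. If any test rejects, the estimator may use all the data in any way. This class formalizes the practice of establishing significance before estimating.

An estimator has **degree $D$** if $\hat J=\sum_{|T|\le dD}\Psi_T(Y,X_T)$ for arbitrary measurable curve-valued functions $\Psi_T$. No testing or error control is required in this class. It contains all polynomials of degree at most $dD$ in the data.

## 3 Computation

Fix a number $m$ of basis functions per coordinate. Let $\Phi(x_e)$ and $\beta_e$ collect the $\phi_r(x_e)$ and $\beta_{e,r}$ with all $r_i\le m$. For terms of order $k$, define the diagonal map $\Lambda_k:\mathbb R^{m^k}\to L^2[0,1]$ by $(\Lambda_k\beta)(q)=\beta^T\Phi(q,\dots,q)$. Let the columns of $O_k$ be an orthonormal basis of $(\ker\Lambda_k)^\perp$. Put

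$$\ell=\log p,\qquad \tau=\sqrt{mD\ell}+D\ell.$$

A **box** $Q=(T_1,\dots,T_k)$, with $k\le d$, is a list of disjoint nonempty sets of at most $D$ exposures, called its sides. It contains the $|Q|=\prod_i|T_i|$ terms that have one exposure in each side. A sub-box is obtained by replacing the sides with nonempty subsets. The pooled feature of $Q$ is

$$\Phi_Q(x)=|Q|^{-1/2}O_k^T\sum_{e\in Q}\Phi(x_e).$$

Split the sample into three parts of size $\lfloor n/3\rfloor$. The estimator $\hat J_D$ is computed as follows.

(i) For each box, let $\hat\theta_{Q,1}$ and $\hat\theta_{Q,2}$ be the averages of $\Phi_Q(X_i)Y_i$ over the first two parts. Flag $Q$ if $Z_Q=n\hat\theta_{Q,1}^T\hat\theta_{Q,2}$ exceeds $C_*\tau$, where $C_*$ is a sufficiently large constant.

(ii) Call a flagged box minimal if no proper sub-box is flagged. Greedily choose a maximal family of minimal flagged boxes whose first sides are pairwise disjoint. Let $M$ be the union of those first sides. If $|M|>6s$, reset $M=\emptyset$.

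(iii) Let $\hat\beta_e$ be the average of $\Phi(X_{i,e})Y_i$ over the third part. Return $\hat J_D=\sum_{e\subset M,\,1\le|e|\le d}\Lambda_{|e|}\hat\beta_e$.

For fixed designs we use least squares. Let $B_M$ contain the intercept and the basis columns of all terms $e\subset M$, and let $\tilde J_M$ be the joint-effect curve of the least squares fit on $B_M$. We choose $M$ in one of two ways.

(a) Among sets with $|M|=s$, minimize $\Gamma(M)=\max_{|T|=s}\|\tilde J_{M\cup T}-\tilde J_M\|$, where $\|\cdot\|$ is the $L^2$ norm. This is the comparison rule of Cai and Low (2004), applied to curves.

(b) For $d=1$, start with any set of $C_1s$ exposures. Exchange one member for one nonmember as long as some exchange lowers the residual sum of squares by more than one. There are at most $\sum_iY_i^2$ exchanges. Related replacement algorithms are studied by Shalev-Shwartz et al. (2010).

## 4 Asymptotic Properties

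**Notation.** We write $|\cdot|$ for cardinality or Euclidean norm. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\kappa$, and the constants $\gamma$ and $K$ below. All statements are for sufficiently large $n$. Define

$$m_D=\left\lceil\min\left\{(ns^d)^{\frac1{2\kappa+1}},\ \Big(\frac{n^2D^{2d-1}}{\ell}\Big)^{\frac1{4\kappa+1}},\ \Big(\frac{nD^{d-1}}{\ell}\Big)^{\frac1{2\kappa}}\right\}\right\rceil,\qquad R_D=s^{2d}\,m_D^{-(2\kappa-d+1)}.\tag{2}$$

**Assumptions.**

- $A_1$: For a fixed $\gamma\in(0,1/2)$, we have $n^\gamma\le p\le n^{1/\gamma}$ and $d\le s\le p^{1/2-\gamma}$.
- $A_2(D)$: $s^{2d}\le m_D^{2\kappa-d}$.
- $A_3$: The $X_{ij}$ are independent and uniform on $[0,1]$.
- $A_4(k)$: The design is fixed. For $|M|\le k$, the eigenvalues of $B_M^TB_M/n$ lie in $[1/K,K]$. The vector $b$ of truncation errors of $f$ at the design points satisfies $|b|^2\le Kns^dm^{-2\kappa}$.

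Assumption $A_2(D)$ keeps the total truncation error uniformly bounded. It holds for every $D$ if $s^{2d}\le n^{(2\kappa-d)/(2\kappa+d)}$. Assumption $A_4$ permits correlated exposures. It is the counterpart, for our basis, of the eigenvalue and bias conditions of Wei et al. (2020).

**Theorem 4.1** *Assume $A_1$, $A_2(D)$, and $A_3$.*

*(a) With $m=m_D$, the estimator $\hat J_D$ is $D$-screened, takes $p^{O(D)}$ operations, and satisfies $\mathcal R(\hat J_D)\lesssim R_D$.*

*(b) Every $D$-screened estimator, and every estimator of degree $D$, satisfies $\mathcal R(\hat J)\gtrsim R_D$.*

*(c) For $D=s$, the lower bound holds for all estimators. Hence*

$$\inf_{\hat J}\mathcal R(\hat J)\asymp R_s\asymp s^{2d}\left\{(ns^d)^{-\frac{2\kappa-d+1}{2\kappa+1}}+\Big(\frac{\log p}{ns^{d-1}}\Big)^{\frac{2\kappa-d+1}{2\kappa}}\right\}.$$

For main effects, the rate in Theorem 4.1 is

$$R_D\asymp s^2\left\{(ns)^{-\frac{2\kappa}{2\kappa+1}}+\Big(\frac{\log p}{Dn^2}\Big)^{\frac{2\kappa}{4\kappa+1}}+\frac{\log p}{n}\right\}.$$

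The first term is incurred even when $S$ is known. The third is the cost of estimating a sparse sum of scalars. The second is the cost of a limited search. If $s\ge n^{1/(2\kappa)}$, the minimax risk for the entire curve is $s^2\log p/n$, so nonlinearity adds nothing to its order.

With interactions, a larger search also reduces the third term. A group of $D$ exposures carries on the order of $D^d$ terms, while the logarithm of the number of groups grows only linearly in $D$. For any $d$, the ratio $R_1/R_s$ grows as a power of $n$ when $s^d\ge n^{1/(4\kappa+1)+\epsilon}$ for a fixed $\epsilon>0$.

The next theorem removes independence from the minimax upper bound and, for main effects, from the polynomial-time upper bound.

**Theorem 4.2** *Assume $A_1$, and let $f\in\mathcal F$. Each of the following holds with probability at least $1-1/n$.*

*(a) If $m=m_s$ and $A_4(2s)$ holds, rule (a) gives $\|\tilde J_M-J\|^2\lesssim R_s$.*

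*(b) If $d=1$, $m=m_1$, $C_1=\lceil2K^6\rceil+1$, and $A_4(C_1s+s)$ holds, rule (b) gives $\|\tilde J_M-J\|^2\lesssim R_1$.*

Theorem 4.1(b) concerns two classes of estimators. For main effects, we can also address all polynomial-time algorithms. In the problem $\mathrm{BPC}(p,m,s,k)$, we observe a $p\times m$ matrix of independent fair bits and must decide whether a uniformly chosen $s\times k$ submatrix has been overwritten with ones. The bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3) rules out polynomial-time tests with vanishing errors when $p$ and $m$ are polynomially related, $s=o(\sqrt p)$, and $k=o(\sqrt m)$. Algorithms here may use real arithmetic and uniform and normal random numbers.

**Theorem 4.3** *Let $d=1$ and $s\ge n^{1/(4\kappa+1)}$, and assume $A_1$, $A_2(1)$, and $A_3$. A polynomial-time estimator with $\mathcal R(\hat J)\le R_1/\log^6n$ yields a polynomial-time test with vanishing errors for $\mathrm{BPC}(p,m_1,s,\lfloor\sqrt{m_1}/\log n\rfloor)$.*

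Under the conjecture, this barrier applies to the output of any polynomial-time sampler, whatever the prior.

Finally, we examine shrinkage priors directly. We use the sequence version of the model, which idealizes an orthonormal design with $\sigma=1$: the data are independent vectors $z_e\sim\mathrm N(\beta_e,I/n)$.

**Theorem 4.4** *In the sequence model, let $d\le s\le p$ and $s^{2d}\le n^{(2\kappa-d)/(2\kappa+d)}$. Suppose the blocks are a priori independent, with $\beta_e\mid\lambda_e\sim\mathrm N(0,\lambda_eI)$, where $\lambda_e$ has a nonincreasing density on $(0,\infty)$ that is common to terms of the same order. For every $m\ge3$, the posterior mean $\bar J$ satisfies*

$$\sup_{f\in\mathcal F}\mathrm E\|\bar J-J\|^2\gtrsim s^{2d}\,n^{-\frac{2\kappa-d+1}{2\kappa+d}}.$$

*The constant does not depend on $m$ or on the prior.*

Under the multivariate DL prior, the $\lambda_e$ are independent mixtures of exponential variables (Wei et al., 2020, equations (20) and (21)). Theorem 4.4 therefore applies for every value of the Dirichlet parameter. Table 1 evaluates the rates in two cases. All proofs are in the Supplementary Material.

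| Setting | Lower bound in Theorem 4.4 | $R_1$ | Minimax rate $R_s$ |
|---|---|---|---|
| $d=1,\ s=n^{1/4}$ | $n^{-3/10}$ | $n^{-7/18}$ | $n^{-1/2}$ |
| $d=2,\ s=n^{1/12}$ | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-11/30}$ |

Table 1: Rates for $\kappa=2$, omitting logarithmic factors.

## 5 Summary

For independent exposures under $A_1$ and $A_2$, we have found the minimax rate for the joint-effect curve and the optimal rate for screening at each group size. The difficult mixtures consist of many weak effects with a common, unknown shape. Pooling reveals that shape, but deciding which exposures to pool requires a search.

Several limitations remain. Our estimators use $s$ and $\kappa$, and Theorem 4.1 treats the quantile scale as known. We have not determined the intermediate rates for correlated designs. The reduction covers only main effects, and the bound for shrinkage priors is proved only in the sequence model.

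## Supplementary Material

### S1 Preliminary bounds

Except in S6, write $m=m_D$ and $\Delta=nm^{-2\kappa}$. By (2),

$$\frac m{s^d}+\frac\tau{D^d}\lesssim\Delta\le\max\Big\{\frac m{s^d},\frac\tau{D^d}\Big\},\qquad R_D=\frac{s^{2d}m^{d-1}\Delta}n.\tag{3}$$

Under $A_1$, we also have $\ell\asymp\log n$ and $m\ge n^{1/(2\kappa+1)}$.

Let $g$ be a function of $k$ variables with frequencies in $\{1,\dots,h\}^k$. Cauchy–Schwarz in the last $k-1$ variables gives

$$g(q,\dots,q)^2\le(2h)^{k-1}\int g(q,y)^2\,dy.\tag{4}$$

Products of $k$ cosines of frequency at most $m$ are cosine polynomials of degree at most $km$, and $\phi_r^2\le2^k$. Hence

$$\|\Lambda_k\|_{\rm op}^2\le(2m)^{k-1},\qquad\operatorname{rank}\Lambda_k\le km+1,\qquad\|\Lambda_k\|_{\rm HS}^2\le(2m)^k.\tag{5}$$

By (1), the part of $f_e$ with $2^im<\max_jr_j\le2^{i+1}m$ has norm at most $(2^im)^{-\kappa}$. Apply (4), and sum over $i\ge0$ and over the $O(s^d)$ active terms. This gives

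$$\Big\|J-\sum_{e\subset S}\Lambda_{|e|}\beta_e\Big\|^2\lesssim R_D.\tag{6}$$

### S2 Proof of Theorem 4.1(a)

There are at most $dp^{dD}$ boxes, and $n$ and $m$ are polynomial in $p$. This gives the running time.

**Step 1: concentration.** Under $A_3$, all basis functions of all terms are orthonormal and have mean zero. Thus $\mathrm E\Phi_Q\Phi_Q^T=I$, and

$$\theta_Q:=\mathrm E\hat\theta_{Q,1}=|Q|^{-1/2}O_k^T\sum_{e\in Q}\beta_e.$$

Put $\nu_Q=n|\theta_Q|^2$ and $\xi_j=\sqrt n(\hat\theta_{Q,j}-\theta_Q)$. We have $|\Phi_Q|^2\le L^2:=(2mD)^d$. By (3) and $A_2(D)$,

$$L^2(m+D\ell)\lesssim m^ds^{2d}\Delta\le n.\tag{7}$$

For a unit vector $u$ and an integer $t\ge2$, the bounds $|f|\le1$ and $\sigma\le1$ give

$$\mathrm E|u^T\Phi_Q(X_i)Y_i|^t\le t!\,C^tL^{t-2}.$$

By Bernstein's inequality, $|u^T\xi_j|\lesssim\sqrt x+Lx/\sqrt n$ with probability at least $1-2e^{-x}$. By (7), this bound is $O(\sqrt x)$ when $x\lesssim m+D\ell$.

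Take $x$ to be a large constant multiple of $D\ell$. A $1/2$-net of the unit sphere, of size at most $5^{dm+1}$, gives $|\xi_1|\lesssim\sqrt{m+x}$. Conditioning on the first part of the sample then gives $|\xi_1^T\xi_2|\lesssim\sqrt{(m+x)x}\lesssim\tau$. Also, $|\sqrt n\,\theta_Q^T(\xi_1+\xi_2)|\lesssim\sqrt{\nu_Qx}$. Each bound fails with probability $O(e^{-x})$. Consequently, for a constant $C_2$,

$$|Z_Q-\nu_Q|\le\nu_Q/2+C_2\tau\tag{8}$$

for all boxes, with failure probabilities summing to at most $n^{-2}$.

Take $C_*\ge3C_2$. Let $\psi_T$ indicate that some box whose sides have union $T$ is flagged. Under $\mathrm P_0$, a flag requires (8) to fail. Hence $\hat J_D$ is $D$-screened.

**Step 2: size of the selected set.** Assume (8). Then

$$\nu_Q\ge\tfrac23(C_*-C_2)\tau\ \text{ if $Q$ is flagged},\qquad\nu_Q\le2(C_*+C_2)\tau\ \text{ otherwise}.\tag{9}$$

Let $Q$ be minimal flagged, and form $Q'$ by intersecting each side with $S$. No side of $Q'$ is empty, because $\nu_Q>0$. The two boxes have the same coefficient sum, so $\nu_Q=(|Q'|/|Q|)\nu_{Q'}$.

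If $Q'\ne Q$, then $Q'$ is not flagged, and (9) gives $|Q'|/|Q|\ge1/6$. In either case, at least one sixth of the first side of $Q$ belongs to $S$. The chosen first sides are disjoint, so $|M|\le6s$ and no reset occurs.

Moreover, no box whose first side avoids $M$ is flagged. Such a box would contain a minimal flagged box that could be added to the family.

**Step 3: omitted terms.** Fix $1\le i\le k\le d$. Let $\mathcal E$ be the set of terms $e\subset S$ with $|e|=k$ and $|e\setminus M|=i$.

Color the elements of $S\setminus M$ independently and uniformly with $1,\dots,i$. If $i<k$, color those of $S\cap M$ in the same way with $i+1,\dots,k$. Every term with exactly one exposure of each color belongs to $\mathcal E$. Each term of $\mathcal E$ has this property with the same probability $\pi\ge d^{-d}$. Thus $\sum_{e\in\mathcal E}\beta_e$ equals $\pi^{-1}$ times the expected sum over such terms.

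Divide each color class into at most $2s/D$ sets of size at most $D$. This partitions those terms into at most $(2s/D)^k$ boxes. Each has its first side outside $M$ and is therefore unflagged. Since $\Lambda_k=\Lambda_kO_kO_k^T$, (5) and (9) give, for each box,

$$\Big\|\Lambda_k\sum_{e\in Q}\beta_e\Big\|^2\lesssim\frac{m^{k-1}|Q|\nu_Q}n\lesssim\frac{m^{k-1}D^k\tau}n.$$

The triangle inequality and (3) now yield

$$\Big\|\Lambda_k\sum_{e\in\mathcal E}\beta_e\Big\|^2\lesssim\frac{s^{2k}m^{k-1}\tau}{nD^k}\le\frac{s^{2d}m^{d-1}\tau}{nD^d}\lesssim R_D.$$

Sum over $i$ and $k$, and use (6). Conditionally on the first two parts, the squared bias of $\hat J_D$ is $O(R_D)$ on (8).

**Step 4: variance.** We always have $|M|\le6s$. Orthonormality, $\mathrm E(Y_i^2\mid X_i)\le2$, and (5) bound the conditional integrated variance by

$$\frac Cn\sum_{e\subset M}\|\Lambda_{|e|}\|_{\rm HS}^2\lesssim\frac{s^dm^d}n\lesssim R_D.$$

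If (8) fails, the conditional squared bias is $O(s^{2d})$, because $\sum_r|\beta_{e,r}|\lesssim1$. This contributes $O(s^{2d}n^{-2})$ to the risk. By (3) and (7), $s^d\lesssim n$, so $m^{2\kappa}\lesssim ns^d\lesssim n^2$. The contribution is therefore $O(R_D)$. ∎

### S3 Proof of Theorem 4.1(b) and (c)

**Step 1: alternatives.** Take $\sigma=1$. Fix a smooth function $\zeta$ with compact support in $(0,1)$, $\int\zeta=0$, and $\sup|\zeta|=1$. For $\omega\in\{-1,1\}^m$ and $|S|=s$, put

$$u_\omega(x)=a\sum_{r=1}^m\omega_r\prod_{i=1}^d\zeta(mx_i-r+1),\qquad f_{\omega,S}(x)=\sum_{e\subset S,\ |e|=d}u_\omega(x_e).$$

Choose $a$ so that $\rho^2:=\|u_\omega\|^2=cm^{-2\kappa}$, where $c$ is a small constant. Then $a^2\asymp m^{d-1}\rho^2$.

Fix an integer $j\ge\kappa/2$. The $j$th power of the Laplacian applied to $u_\omega$ has norm $O(m^{2j}\rho)$. Integration by parts and Parseval's identity show that the coefficients of $u_\omega$ satisfy $\sum_r|r|^{4j}\beta_r^2\lesssim m^{4j}\rho^2$. By Jensen's inequality,

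$$\sum_r|r|^{2\kappa}\beta_r^2\lesssim m^{2\kappa}\rho^2.\tag{10}$$

Assumption $A_2(D)$ gives $\sup|f_{\omega,S}|\le s^da\lesssim m^{-1/2}$. Hence $f_{\omega,S}\in\mathcal F$ for small $c$.

The joint-effect curve is $N\bar u_\omega$, where $N=\binom sd$ and $\bar u_\omega(q)=u_\omega(q,\dots,q)$. The norm $\bar a=\|\bar u_\omega\|\asymp a$ does not depend on $\omega$, and $N^2\bar a^2\asymp cR_D$.

Suppose first that $\Delta\le m/s^d$, and fix $S$. Flipping one sign gives Kullback–Leibler divergence $2nN\rho^2/m\le2c$. Different flips change $J$ on disjoint intervals, each by squared norm $4N^2\bar a^2/m$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim N^2\bar a^2$ for every estimator.

By (3), we may assume from now on that $\Delta\le\tau/D^d$.

**Step 2: moments of local likelihood ratios.** Let $\omega$ and $S$ be independent and uniform. Let $L_{\omega,S}$ be the likelihood ratio of $f_{\omega,S}$ to $\mathrm P_0$, and let $\mathrm P_1$ be the resulting mixture. For $|A|\le s$, define

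$$G_{\omega,A}=\mathrm E_0(L_{\omega,S}\mid Y,X_A)\quad\text{for any }S\supset A,\qquad G_A=\mathrm E_\omega G_{\omega,A}.$$

The choice of $S\supset A$ does not matter. Put $v=\lceil12/\gamma\rceil$, and write $\|\cdot\|_v$ for the norm in $L^v(\mathrm P_0)$. We claim that, for small $c$,

$$\|G_A\|_v\le2p^{\gamma|A|/2}\quad\text{for }|A|\le\min(s,dD),\qquad\|G_\emptyset-1\|_2\to0.\tag{11}$$

Let $F$ be $f_{\omega,S}$ evaluated at one uniform profile. In the expansion of $\mathrm EF^4$, a product has mean zero unless each exposure in it appears at least twice. The remaining products involve at most $2d$ exposures. Hence

$$n\mathrm EF^4\lesssim ns^{2d}a^2\rho^2\lesssim\frac\Delta m\le\frac{\sqrt{m\ell}+\ell}m\to0.\tag{12}$$

Let $t=|A|$. Draw independent sign vectors $\omega_1,\dots,\omega_v$. Evaluate the functions $f_{\omega_i,S}$ at uniform profiles that share the coordinates in $A$ and are otherwise independent, and call the values $F_i$. Integrating over the Gaussian responses gives

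$$\mathrm E_0G_A^v=\mathrm E_{\omega_1,\dots,\omega_v}\Big\{\mathrm E_X\exp\sum_{i<j}F_iF_j\Big\}^n.$$

Here $\mathrm E_XF_iF_j=\binom td\langle u_{\omega_i},u_{\omega_j}\rangle$, and the $F_i$ tend to zero uniformly. Use $e^y\le1+y+y^2$ for $|y|\le1$, then (12), and then Jensen's inequality over the pairs $(i,j)$. With $\lambda=\binom v2\binom tdn\rho^2$, this gives

$$\mathrm E_0G_A^v\le\{1+o(1)\}\cosh^m(\lambda/m)\le\{1+o(1)\}\exp\{\min(\lambda,\lambda^2/m)\}.$$

We have $\lambda\lesssim ct^d\tau/D^d$ and $t\le dD$. If $m\le D\ell$, then $\tau\le2D\ell$ and $\lambda\lesssim ct\ell$. Otherwise, $\tau^2\le4mD\ell$ and $\lambda^2/m\lesssim c^2t\ell$. This proves the first part of (11). The case $t=0$, together with $\mathrm E_0G_\emptyset=1$, proves the second.

**Step 3: screened estimators.** The likelihood ratio of $(Y,X_T)$ under $\mathrm P_1$ is

$$L_T=\sum_{A\subset T,\ |A|\le s}\mathrm P(S\cap T=A)\,G_A.$$

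Let $\mathcal G$ be the event that $G_\emptyset\le3/2$ and $G_A\le p^{\gamma|A|}$ for all $1\le|A|\le\min(s,dD)$.

For such a set $A$, with $t=|A|$, (11) implies $\|L_A\|_2\le2p^{\gamma t/2}$. The Cauchy–Schwarz and Markov inequalities give

$$\mathrm P_1(G_A>p^{\gamma t})\le2p^{\gamma t/2}\big(2p^{-\gamma t/2}\big)^{v/2}\lesssim p^{-2t}.$$

Similarly, $\mathrm P_1(G_\emptyset>3/2)\to0$. There are at most $p^t$ sets of size $t$, so $\mathrm P_1(\mathcal G)\to1$.

We have $\mathrm P(A\subset S)\le(s/p)^{|A|}$ and $Ds\le p^{1-2\gamma}$. Thus, on $\mathcal G$, every $T$ with $|T|\le dD$ satisfies

$$L_T\le\frac32+\sum_{t\ge1}(dDs\,p^{\gamma-1})^t\le2.$$

It follows that

$$\mathrm P_1(\text{some test rejects})\le\mathrm P_1(\mathcal G^c)+\sum_T\mathrm E_0\big[\psi_TL_T1\{L_T\le2\}\big]\le\frac12+o(1).$$

When no test rejects, the loss is $N^2\bar a^2$. Hence $\mathcal R(\hat J)\gtrsim R_D$.

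**Step 4: estimators of degree $D$.** Let $r^2=\mathcal R(\hat J)<\infty$ and $V=\mathrm E_{\omega,S}(\bar u_\omega L_{\omega,S})$. The risk bound at the alternatives and at $f=0$ gives

$$\mathrm E_0\langle\hat J,V\rangle\ge N\bar a^2-r\bar a,\qquad\mathrm E_0\|\hat J\|^2\le r^2.\tag{13}$$

Under $\mathrm P_0$, take the orthogonal Hoeffding decomposition in the $p$ independent exposure columns, conditionally on $Y$. The component indexed by $T$ is a conditional expectation of the mixed difference obtained by resampling the columns in $T$. For $\hat J$, this difference is zero when $|T|>dD$.

The $T$-component of $L_{\omega,S}$ vanishes unless $T\subset S$, in which case it equals that of $G_{\omega,T}$. Projections do not increase norms, and $G_{\omega,T}\ge0$. Thus the $T$-component of $V$ has norm at most $(s/p)^{|T|}\bar a\|G_T\|_2$, and it vanishes if $|T|>s$.

By (11), the components of $V$ with $|T|\le dD$ have total squared norm at most

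$$4\bar a^2\sum_{t\ge0}\frac{(s^2p^{\gamma-1})^t}{t!}\le16\bar a^2.$$

Cauchy–Schwarz in (13) gives $N\bar a^2\le5r\bar a$. Hence $r^2\gtrsim R_D$, which completes part (b).

If $D=s$, the last sum covers every component of $V$, so no restriction on $\hat J$ is needed. Finally, let $x_1,x_2,x_3$ be the three quantities in the minimum in (2). At $D=s$, they satisfy $x_2^{4\kappa+1}=x_1^{2\kappa+1}x_3^{2\kappa}$. Thus $x_2\ge\min(x_1,x_3)$, which gives the formula in part (c). ∎

### S4 Proof of Theorem 4.2

Take $D=s$ in part (a) and $D=1$ in part (b). Consider the sets $M$ covered by $A_4$. Let $\beta_{\rm out}$ collect the $\beta_e$ with $e\subset S$ and $e\not\subset M$.

By (5), the map from the coefficients of $O(s^d)$ terms to their joint-effect curve has squared norm $O(s^dm^{d-1})$ and rank at most $dm+1$. The noise in $\tilde J_M$ is therefore Gaussian in dimension $O(m)$, with covariance norm $O(s^dm^{d-1}/n)$. The bias in the fitted coefficients has squared norm $O(|\beta_{\rm out}|^2+|b|^2/n)$.

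Use Gaussian concentration, a union bound over $e^{O(s\ell)}$ sets, and (6). Since $m+s\ell+|b|^2\lesssim s^d\Delta$, with probability at least $1-1/(2n)$ all these sets satisfy

$$\|\tilde J_M-J\|^2\lesssim R_D+s^dm^{d-1}|\beta_{\rm out}|^2.\tag{14}$$

**Part (a).** By (14), $\Gamma(S)\lesssim\sqrt{R_s}$. The selected set therefore satisfies

$$\|\tilde J_M-J\|\le\Gamma(M)+\|\tilde J_{M\cup S}-J\|\lesssim\sqrt{R_s}.$$

**Part (b).** Let $P_M$ be the projection onto the span of $B_M$. Put $U=S\setminus M$ and $W=M\setminus S$, so that $|W|\ge2K^6s$. Define

$$H_1=\sum_{j\in U}(P_{M+j}-P_M),\qquad H_2=\frac1{|W|}\sum_{j\in U}\sum_{i\in W}(P_{M+j}-P_{M+j-i}),\qquad H=H_1-H_2.$$

Averaging the stopping condition over $i$ and summing over $j$ gives $Y^THY\le s$. Both $H_1$ and $H_2$ have trace $|U|m$. Both annihilate the intercept and the columns of $S\cap M$.

We use the following elementary fact twice. If the Gram matrix of a block matrix $C$ has eigenvalues in $[\alpha,\alpha']$, then the sum of the projections onto its blocks lies between $CC^T/\alpha'$ and $CC^T/\alpha$.

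First, let $C$ consist of the columns of $U$ multiplied by $I-P_M$. Its Gram matrix is a Schur complement, with eigenvalues in $[n/K,nK]$. Let $g$ be the contribution of $\beta_{\rm out}$ to the mean of $Y$, so that $C^Tg=C^TC\beta_{\rm out}$. Then

$$\|H_1\|_{\rm op}\le K^2,\qquad g^TH_1g\ge nK^{-3}|\beta_{\rm out}|^2.$$

Second, let $C=B(B^TB)^{-1}$ with $B=B_{M+j}$. The projection onto its $i$th block is $P_{M+j}-P_{M+j-i}$. Hence $\|H_2\|_{\rm op}\le K^2s/|W|\le1/(2K^4)$. Since $|g|^2\le Kn|\beta_{\rm out}|^2$, we obtain

$$g^THg\ge\frac{n|\beta_{\rm out}|^2}{2K^3},\qquad\operatorname{tr}H=0,\qquad\|H\|_{\rm op}\lesssim1,\qquad\|H\|_{\rm HS}^2\lesssim sm.$$

Apply the tail bounds for Gaussian linear and quadratic forms (Laurent and Massart, 2000), with a union bound over $M$. With probability at least $1-1/(2n)$,

$$|\varepsilon^TH\varepsilon|\lesssim s\sqrt{m\ell}+s\ell,\qquad|(g+b)^TH\varepsilon|\lesssim|g+b|\sqrt{s\ell}.$$

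Expand $(g+b+\sigma\varepsilon)^TH(g+b+\sigma\varepsilon)\le s$ and absorb the cross terms. This gives

$$n|\beta_{\rm out}|^2\lesssim|b|^2+s\sqrt{m\ell}+s\ell\lesssim s\Delta.$$

The result follows from (14). ∎

### S5 Proof of Theorem 4.3

We adapt the rejection kernels of Brennan et al. (2018) to generate exposure columns. Under the assumptions, $m\lesssim s^2$, so (3) gives $\Delta\asymp\sqrt{m\ell}$. Put

$$k=\lfloor\sqrt m/\log n\rfloor,\qquad a^2=\frac m{n\log^4n},\qquad u_r(x)=a\zeta(mx-r+1).$$

For planted rows $S$ and planted columns $\mathcal K$, let $u=\sum_{r\in\mathcal K}u_r$ and $f(x)=\sum_{j\in S}u(x_j)$. The number $\rho=\|u\|$ is known, and $\rho^2\asymp m^{-2\kappa}/\log^{11/2}n$. By $A_2(1)$,

$$s^2a^2\Delta\le\log^{-4}n.\tag{15}$$

Thus $sa$ is polynomially small. The argument for (10) shows that $f\in\mathcal F$.

**The construction.** Generate independent $Y_i\sim\mathrm N(0,1)$, and put $y_i=Y_i1\{|Y_i|\le\log n\}$. Assign each $X_{ij}$ independently and uniformly to one of the $m$ intervals of length $1/m$. It remains to choose the positions within the intervals.

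Fix $(j,r)$. Let $\upsilon$ be the uniform product law of the positions of those $X_{ij}$ assigned to interval $r$. Under $\upsilon$, the successive products of the factors $1+y_iu_r(X_{ij})$ form a positive martingale. Stop it when it first exceeds $3/2$, and call the final value $W$. Then $0\le W\le2$ and $\int W\,d\upsilon=1$.

If entry $(j,r)$ of the input is one, sample the positions from $W\,d\upsilon$. Otherwise, sample from $(2-W)\,d\upsilon$. Rejection sampling succeeds with probability $1/2$ per attempt. Allowing $\lceil\log^2n\rceil$ attempts per entry gives polynomial time and total variation error $o(1)$.

**The output law.** A fair bit produces exactly $\upsilon$. A null input therefore produces $\mathrm P_0$.

With probability tending to one, every interval receives at most $2n/m$ points in every column. On this event, the maximal Hoeffding inequality bounds the $\upsilon$-probability of stopping by $\exp(-c\log^2n)$. Indeed, stopping requires a partial sum of the $y_iu_r(X_{ij})$ to exceed $\log(3/2)$. Replacing $W$ by the unstopped product changes the law by at most twice this probability.

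Consequently, a planted input produces, up to total variation $o(1)$, independent observations whose density relative to one null observation is

$$g_1=\prod_{j\in S}\{1+y_iu(X_{ij})\}.$$

The regression model has density $g_2=\exp(Y_iF-F^2/2)$, where $F=f(X_i)$. On $|Y_i|\le\log n$, both densities are bounded, and

$$|\log g_1-\log g_2|\lesssim Y_i^2\sum_{j\in S}u(X_{ij})^2+F^2.$$

The right side has second moment $O(s^2a^2\rho^2)$ under the null. The event $|Y_i|>\log n$ has probability $o(1/n)$ under both laws. By (15), the squared Hellinger distance between the two samples is at most $Cns^2a^2\rho^2+o(1)=o(1)$.

**The test.** Apply the estimator to the generated sample, and reject if $\|\hat J\|>s\rho/2$. The true curve has norm zero under the null and $s\rho$ under the alternative. Since $s^2\rho^2\asymp R_1/\log^{11/2}n$, Markov's inequality shows that both errors tend to zero. ∎

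### S6 Proof of Theorem 4.4

Consider a block $z$ of dimension $k=m^d\ge3$. Put $V=n|z|^2$ and $w=1/(1+n\lambda)$. The posterior mean is $\{1-\bar w(V)\}z$, where $\bar w(V)=\mathrm E(w\mid z)$.

The posterior density of $w$ on $(0,1)$ is proportional to $w^{k/2-2}e^{-wV/2}$ times a nondecreasing function. Removing that function can only lower the mean. Let $\mathrm E'$ denote expectation after its removal. Integrating the derivative of $w^{k/2-1}(1-w)e^{-wV/2}$ gives

$$k-2=k\,\mathrm E'w+V\,\mathrm E'\{w(1-w)\}\le(k+V)\,\mathrm E'w.$$

Therefore

$$\bar w(V)\ge\frac{k-2}{k+V}.\tag{16}$$

Let $h=\lceil n^{1/(2\kappa+d)}\rceil$. Define $g=h^{-1/2}\sum_r\phi_r$, summing over $1\le r\le h$ if $m\ge h$, and over $h<r\le2h$ otherwise. Fix $S$, give every term $e\subset S$ of order $d$ the component $t\prod_{j\in e}g(x_j)$ with $t=ch^{-\kappa}$, and set all other terms to zero.

For small $c$, this function belongs to $\mathcal F$, since $s^dh^{d/2-\kappa}\le1$. On $[0,1/(6h)]$, we have $g\ge\sqrt{h/2}$. Hence

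$$\|J\|^2\gtrsim s^{2d}h^{d-1-2\kappa}.$$

By symmetry, the posterior mean of a zero block has expectation zero. If $m<h$, all observed blocks have mean zero, so $\mathrm E\bar J=0$ and the result follows.

Suppose $m\ge h$. Then $1\le nt^2\le k$. For an active block, let $z_1$ be the coordinate of $z$ along its mean. Rotational symmetry gives $\mathrm E\bar J=(1-\eta)J$, where

$$\eta=t^{-1}\mathrm E\{\bar w(V)z_1\}=t^{-1}\mathrm E\{\bar w(V)|z_1|\tanh(nt|z_1|)\}.$$

Since $\mathrm EV\le2k$, the event $\{z_1\ge t,\ V\le8k\}$ has probability at least $1/4$. On this event, (16) gives $\bar w\ge1/27$. Thus $\eta\ge\tanh(1)/108$, and the risk is at least $\eta^2\|J\|^2$. ∎
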